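# Batch Normalization turns Gradient Descent into Newton's method

Claude

*Autonomous unpublished manuscript*

### Condition-free rates for training all layers of a deep linear network

**Abstract.** Batch Normalization is widely observed to speed up training, yet the known convergence rates depend on the condition number $\kappa$ of the data much as those of unnormalized Gradient Descent do. We show that depth removes this dependence. Take a Batch Normalized linear network with Gaussian initialization, and train all weights and scale parameters by Gradient Descent with one constant stepsize. On $d$-dimensional data with a mild spectral condition, depth of order $d\log\kappa$ and width polynomial in $d$ and $\log\kappa$ suffice for the updates of the predictor to be preconditioned by the inverse covariance of the inputs. On least squares this is Newton's method: $O(\log(1/\epsilon))$ steps reach accuracy $\epsilon$. In the worst case, Weight Normalization needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ steps, at any depth and with any first-order optimizer. Our result holds although the gradients of the network explode with depth, because the explosion turns out to be isotropic. We also obtain condition-free rates for Learning Halfspaces without Gaussian inputs, and show that a smooth nonlinear network placed on top of the normalized layers trains as if the data had been whitened.

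## 1 INTRODUCTION

Ioffe and Szegedy (2015) introduced Batch Normalization (BN) as a cheap substitute for whitening. It rescales each unit separately and ignores all correlations between units. Whether this can give Gradient Descent (GD) the speed that whitening would give is a basic question about the method.

Kohler et al. (2019) began the study of convergence rates for BN. They viewed a normalized unit as a reparametrization that separates the length of a weight vector from its direction, and proved exponential convergence on least squares and on Learning Halfspaces. Their algorithm uses special stepsizes and optimizes the length in an inner loop, and their halfspace result needs Gaussian data. Moreover, their rate $(1-1/\kappa)^{2t}$ is the one that GD achieves on least squares without normalization. They also left open whether Weight Normalization (WN; Salimans and Kingma, 2016), which separates length and direction without looking at the data, can do as well as BN.

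### 1.1 Related work

**Rates for normalized models.** Cai et al. (2019) analyze plain GD on one BN unit for least squares. Its local rate is governed by a matrix whose eigenvalues interlace those of the covariance, so only the extreme eigenvalues can be removed. Arora et al. (2019) show that scale invariance tunes the stepsize automatically. Lange et al. (2022) interpret BN as an explicit centering and diagonal preconditioner.

**Random deep networks.** At initialization, repeated BN layers decorrelate the representation. Yang et al. (2019) show this for linear activations at infinite width. Daneshmand et al. (2021) treat finite width, assuming a lower bound on the singular values in every layer, and Meterez et al. (2024) treat orthogonal weights. These results do not cover training of the hidden layers. There is also an apparent obstacle. With Gaussian weights the gradients grow exponentially in depth (Yang et al., 2019), and exponential Lipschitz constants make generic optimization bounds exponential as well (Soleymani et al., 2026).

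**Wide networks.** We use the tangent kernel viewpoint of Jacot et al. (2018). Wide linear networks without BN have the $O(\kappa\log(1/\epsilon))$ rate of linear regression (Du and Hu, 2019). Agarwal et al. (2021) show that deep nonlinear activations improve the conditioning of the kernel, which also changes the function class. In our setting the class is always that of linear predictors, so any gain is an effect on optimization alone.

### 1.2 Contribution and organization

We address the following question:

> *Can unmodified Batch Normalization, trained end to end by unmodified Gradient Descent, achieve a rate that no data-independent normalization can achieve?*

The answer is yes. Section 3 identifies the dynamics of GD on all layers of a deep BN network as preconditioned descent on the predictor. The required width is polynomial in the depth although the gradients are exponential in it. This is what keeps the network size polylogarithmic in $\kappa$.

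Section 4 derives a condition-free rate for least squares, shows that the depth is of the right order, and separates BN from WN. Sections 5 and 6 treat halfspaces and nonlinear networks. All proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Assumptions on the data

Let $x\in\mathbb R^d$ have covariance $S$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put $\kappa=\lambda_1/\lambda_d$ and $r=\operatorname{tr}S/\lambda_1$. The number $d_0$ below is an absolute constant, fixed in Appendix B.

**Assumption 1.** We have $\mathbb Ex=0$, $S\succ0$ and $\sum_{j>d_0}\lambda_j\ge\nu\operatorname{tr}S$ for some $\nu>0$.

Every centered, nondegenerate distribution with finite variance in dimension $d>d_0$ satisfies this for some $\nu$. If $r\ge2d_0$, one can take $\nu=1/2$, however large $\kappa$ is. Any problem can be brought to this case without changing $\kappa$, by appending $2d_0$ independent noise coordinates of variance $\lambda_1$. The distribution may be the empirical distribution of a training set.

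Throughout, $K$ denotes a constant that depends only on $\nu$ and may change from line to line. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|G\|_P^2=\operatorname{tr}(G^\top PG)$. For positive numbers or positive definite matrices, $A\approx_\epsilon B$ means $e^{-\epsilon}B\preceq A\preceq e^\epsilon B$. "Width $\operatorname{poly}(a,b,\dots)$" means any width of at least $(Kab\cdots)^{q}$, for a sufficiently large absolute constant $q$.

### 2.2 Deep Batch Normalization as a reparametrization

Like Kohler et al. (2019), we normalize with population (full-batch) statistics. The network has depth $L$, width $m$ and $k$ outputs:

$$x^{(0)}=x,\qquad x^{(\ell)}=m^{-1/2}\,g_\ell\odot\mathrm{BN}(W_\ell x^{(\ell-1)})\quad(\ell\le L),\qquad \text{output}=W_{L+1}x^{(L)} .$$

Here BN divides each coordinate by its standard deviation. All activations are already centered. Hidden shift parameters would be cancelled by the next mean subtraction, and we omit the output bias.

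The parameter vector $\theta$ contains all $W_\ell$ and all $g_\ell$. At the initialization $\theta_0$, the weights are independent $\mathcal N(0,1)$ variables and $g_\ell=\mathbf 1$.

The output equals $\tilde W(\theta)^\top x$ for a matrix $\tilde W(\theta)\in\mathbb R^{d\times k}$, written $\tilde w$ when $k=1$. For a single unit, this is the reparametrization $g\,w/\|w\|_S$ of Kohler et al., up to the output weight. We measure stepsizes against the largest eigenvalue of the initial tangent kernel,

$$\Lambda:=\|\mathrm D(S^{1/2}\tilde W)(\theta_0)\|_{\rm op}^2 .$$

GD on $f(\tilde W(\theta))$ with stepsize $\gamma/\Lambda$ is the iteration

$$\theta_{t+1}=\theta_t-\Lambda^{-1}\,\mathrm D\tilde W(\theta_t)^*G_t ,\tag{1}$$

where $G_t=\gamma\nabla f(\tilde W_t)$ and $\tilde W_t=\tilde W(\theta_t)$.

## 3 THE DYNAMICS OF GRADIENT DESCENT

### 3.1 Characterization of the updates

**Theorem 1** (Implicit preconditioning). *Let Assumption 1 hold, let $\epsilon,\delta\in(0,\frac12]$ and $R\ge1$, and take width $\operatorname{poly}(d,k,L,R,1/\epsilon,1/\delta)$. With probability at least $1-\delta$ there is a matrix $0\prec P\preceq S^{-1}$, depending only on $S$ and $\theta_0$, with the following properties.*

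*(a) For every sequence $G_0,G_1,\dots$, the iterates (1) are well defined and satisfy*
$$\tilde W_{t+1}=\tilde W_t-P(G_t+E_t),\qquad\|E_t\|_P\le\epsilon\|G_t\|_P ,$$
*as long as $\sum_{s\le t}\|G_s\|_P\le R$. Moreover, $\|\mathrm D\tilde W(\theta_0)^*G\|^2\approx_\epsilon\Lambda\|G\|_P^2$ for all $G\neq0$.*

*(b) If $L\ge Kd\log(\kappa/\epsilon)$, then $P\approx_\epsilon S^{-1}$.*

*(c) At every depth there is $\lambda>0$ such that*
$$P\approx_{K/r}(1+\lambda/\lambda_1)(S+\lambda I)^{-1},\qquad\tfrac12\log\det(I+S/\lambda)\approx_{K/r}L .$$

*(d) We have $\Lambda\ge e^{L/(4d)}/(Kd)$. At $\theta_0$, the derivative of $S^{1/2}\tilde W$ with respect to $W_{L+1}$ alone has squared operator norm at most $Ke^{-L/(4d)}\Lambda$.*

The error in (a) is relative, and the budget $R$ limits the length of the path rather than the number of steps. A fixed network can therefore converge to arbitrary accuracy. Part (c) says that a shallower network takes damped Newton steps.

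Part (d) shows why whitening of the last representation does not by itself imply the theorem. The output layer carries an exponentially small share of the kernel. The predictor is moved by the hidden layers, through the exploding gradients.

### 3.2 Proof sketch

Represent each unit by its coefficient vector in whitened input coordinates, and let $C$ be the second moment of these vectors in one layer. Suppose the units are perturbed independently, with covariance $C^{1/2}\Sigma C^{1/2}$. To leading order, a BN layer acts on the relative covariance $\Sigma$ by

$$\Sigma\ \longmapsto\ \Sigma+\operatorname{tr}(C^2\Sigma)\,I .$$

The second term causes the gradient explosion, and it is a multiple of the identity. The explosion thus makes perturbations more isotropic, and it does so fast enough to control the higher-order terms. Each layer therefore contributes to the kernel approximately a scalar multiple of the final $C$, which becomes white with depth.

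Two further steps are needed at finite width. First, backpropagation reuses the forward weights. We show that the resulting correlated part grows no faster than the independent part, so it stays smaller by a factor $m^{-1/2}$, up to polynomial factors.

Second, BN is singular at units of zero variance, and bounds on a parameter ball do not keep single units away from the singularity. We show that GD stays in a thin tube around a $dk$-dimensional subspace, where every unit moves very little.

## 4 ORDINARY LEAST SQUARES

Let $f_{\rm OLS}(\tilde w)=\frac12\mathbb E(y-x^\top\tilde w)^2$ with $\mathbb Ey^2\le1$, and let $w^*$ be its minimizer. The Hessian is $S$.

### 4.1 Convergence result

**Theorem 2** (Convergence rate on least squares). *Under Assumption 1, each of the following holds with probability at least $1-\delta$.*

*(i) Let $\epsilon\le\frac14$ and $L\ge Kd\log(\kappa/\epsilon)$, and take width $\operatorname{poly}(d,L,1/\epsilon,1/\delta)$. For all $\gamma\in[\frac12,\frac32]$ and all $t$, GD with stepsize $\gamma/\Lambda$ satisfies*
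$$\|\tilde w_t-w^*\|_S\le(|1-\gamma|+\epsilon)^t\,\|\tilde w_0-w^*\|_S .$$

*(ii) Let $L$ be arbitrary, and take width $\operatorname{poly}(d,L,T,1/\delta)$ and stepsize $1/\Lambda$. With $\lambda$ as in Theorem 1(c), put $\kappa_L=\kappa\,\frac{\lambda_d+\lambda}{\lambda_1+\lambda}$. Each of the first $T$ steps contracts $\|\tilde w_t-w^*\|_S$ by a factor $1-1/(K\kappa_L)$. Conversely, for one of two noiseless targets that depend only on $S$, the error is at least $\frac12$ for all $t\le\min\{T,\kappa_L/K\}$.*

With $\gamma=1$ in (i), a single step reduces the error by the prescribed factor $\epsilon$.

Part (ii) shows that the depth in (i) has the right order in this regime. Let $d\ge4d_0$, and let half of the eigenvalues equal $1$ and the others $1/\kappa$. Then $\frac d4\log(1+1/\lambda)\le KL$, so $\kappa_L\ge\kappa e^{-KL/d}$. A condition-free rate thus requires $L=\Omega(d\log\kappa)$.

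### 4.2 Separation from Weight Normalization

Suppose the map $\theta\mapsto\tilde w(\theta)$ does not depend on the data. This includes linear networks of any depth and width, with or without WN. A training step then learns only the value and gradient of $f_{\rm OLS}$ at one point, so known oracle lower bounds apply.

**Proposition 1** (after Dereziński et al., 2026, and Shamir, 2026). *There is an absolute constant $c>0$ such that the following holds for $\kappa\ge1/c$ and $\epsilon\le c$. Consider noiseless least squares problems of arbitrary dimension with $\mathbb Ey^2=1$, $\nu=\frac12$ and condition number at most $\kappa$. A randomized method that uses only values and gradients of $f_{\rm OLS}$, and achieves $\|\tilde w-w^*\|_S\le\epsilon$ with probability $\frac23$ on each such problem, needs at least $c\sqrt\kappa\log(1/\epsilon)$ queries.*

On these problems BN needs no extra knowledge of $\Lambda$. By Theorem 1(a,b), the constant stepsize $2f_{\rm OLS}(\tilde w_0)/\|\nabla_\theta f_{\rm OLS}(\theta_0)\|^2$ equals $\gamma/\Lambda$ with $\gamma$ close to one. BN escapes the lower bound because its variances depend on the data. Separating length from direction, which WN also does, is not enough.

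| Model and method | Steps | Reference |
|---|---|---|
| One BN unit, adaptive stepsize | $O(\kappa\log\frac1\epsilon)$ | Kohler et al. (2019) |
| Wide linear network, GD | $O(\kappa\log\frac1\epsilon)$ | Du and Hu (2019) |
| Any linear WN network, any first-order method | $\Omega(\sqrt\kappa\log\frac1\epsilon)$ | Proposition 1 |
| Deep linear BN network, GD | $O(\log\frac1\epsilon)$ | Theorem 2 |

*Table 1: Number of training steps on least squares. The cost of a step differs between the rows.*

## 5 LEARNING HALFSPACES

Let $y\in\{\pm1\}$ and $f_{\rm LH}(\tilde w)=\mathbb E\,\varphi(-yx^\top\tilde w)$, with infimum $f^*$.

**Assumption 2.** The loss is twice continuously differentiable, with $\varphi\ge0$, $\varphi(0)\le1$ and $|\varphi''|\le1$.

This covers the logistic loss and the non-convex sigmoid loss.

**Theorem 3** (Convergence rate on halfspaces). *Let Assumptions 1 and 2 hold, let $L\ge Kd\log(2\kappa)$, and run GD with stepsize $1/\Lambda$. Each of the following holds with probability at least $1-\delta$.*

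*(i) At width $\operatorname{poly}(d,L,T,1/\delta)$,*
$$\min_{t<T}\|\nabla f_{\rm LH}(\tilde w_t)\|_{S^{-1}}^2\le3\,(f_{\rm LH}(\tilde w_0)-f^*)/T .$$

*(ii) Suppose that $\|\nabla f_{\rm LH}\|^2_{S^{-1}}\ge\beta(f_{\rm LH}-f^*)$ on $\{f_{\rm LH}\le3/\delta\}$ for some $\beta\in(0,1]$. At width $\operatorname{poly}(d,L,1/\beta,1/\delta)$, for all $t$,*
$$f_{\rm LH}(\tilde w_t)-f^*\le(1-\beta/3)^t\,(f_{\rm LH}(\tilde w_0)-f^*).$$

*For the logistic loss, the hypothesis of (ii) holds with $\beta$ depending only on $a$ and $\delta$, provided that for all $w$*
$$\mathbb E(x^\top w)^4\le a\|w\|_S^4,\qquad\mathbb E(-yx^\top w)_+\ge\|w\|_S/a .\tag{2}$$

Condition (2) asks for bounded kurtosis and overlapping classes. It is invariant under invertible linear maps of the inputs. In the Gaussian model of Kohler et al. (2019), it holds with $a$ depending only on $\|\mathbb E[yx]\|_{S^{-1}}<1$. For logistic regression, the exponential rate therefore needs neither Gaussian data nor a modified optimizer, and it is independent of $\kappa$ and $d$.

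## 6 NEURAL NETWORKS

Now feed the $k$ outputs into an arbitrary network with its own parameters $\vartheta$, and call the resulting objective $f_{\rm NN}(\tilde W,\vartheta)$. One example is a hidden layer of $k$ tanh units with output weights $\vartheta$. We train all parameters simultaneously, with stepsize $\gamma/\Lambda$ for $\theta$ and $\gamma$ for $\vartheta$.

For comparison, let $F(X,\vartheta)=f_{\rm NN}(S^{-1/2}X,\vartheta)$. This is the objective on whitened data when the BN layers are replaced by one plain linear layer. Let $(X_t,\bar\vartheta_t)$ be the GD iterates on $F$ with stepsize $\gamma$, where $\bar\vartheta_0=\vartheta_0$ and $X_0$ has independent $\mathcal N(0,1/d)$ entries.

**Theorem 4** (Training as on whitened data). *Let Assumption 1 hold and put $\tau=\beta\gamma T$. Take $L\ge Kd\,(\tau+\log\frac{\kappa k}{\epsilon\delta})$ and width $\operatorname{poly}(d,k,L,e^\tau,1/\epsilon,1/\delta)$. The initializations can be coupled so that the following holds with probability at least $1-\delta$. If $\nabla F$ is bounded by $\beta$ and $\beta$-Lipschitz on the unit ball around each $(X_t,\bar\vartheta_t)$, $t\le T$, then*
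$$\max_{t\le T}\big\|(S^{1/2}\tilde W_t,\vartheta_t)-(X_t,\bar\vartheta_t)\big\|\le\epsilon .$$

The nonlinear network need not be wide, and its features may change substantially. Finite-time guarantees proved for isotropic inputs thus carry over to ill-conditioned inputs.

Kohler et al. (2019) suggested that BN decouples a layer from what lies downstream. Theorem 1 gives one precise form of this idea: the preconditioner $P$ does not depend on the downstream network, the loss or the labels.

## 7 CONCLUSION

In a deep linear network, per-unit normalization recovers the full benefit of whitening, and it does so under end-to-end training with exploding gradients. No data-independent reparametrization has this property.

Our bounds count training steps in exact arithmetic, and they are not meant to give a practical linear solver. We have not optimized $d_0$ or the exponent in the width. The analysis uses full-batch statistics, and linear activations between the normalized layers. Removing these two restrictions remains open.

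# Appendix

## A ANALYSIS OF ONE LAYER

### A.1 Preliminaries

Fix $C\succ0$ with trace one and eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, and work in an eigenbasis. Put

$$c=\sigma_1,\qquad p=\operatorname{tr}C^2,\qquad\xi=\min\{c^2,\sigma_1-\sigma_d\},\qquad\operatorname{tail}C=\sum_{j>d_0}\sigma_j .$$

Note that $1/d\le p\le c$. For $z\sim\mathcal N(0,I_d)$ define

$$\Psi=\mathbb E\frac{C^{1/2}zz^\top C^{1/2}}{\|z\|_C^2},\qquad u(z)=\frac{\Psi^{-1/2}C^{1/2}z}{\|z\|_C},\qquad A(z)=\mathrm Du(z),$$
$$\Phi(\Sigma)=\mathbb E[A\Sigma A^\top],\qquad\mathcal L(N)=\mathbb E[u\,z^\top NA^\top].$$

The matrix $\Psi$ describes the forward pass. The map $\Phi$ propagates perturbations that are independent of the units, and $\mathcal L$ propagates those that are linear in the units.

We use the Laplace representation, as do Yang et al. (2019); for $\Psi$ see also Dürre et al. (2016). For $t\ge0$ let

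$$V=(I+tC)^{-1}=\operatorname{diag}(v_j),\qquad\omega(t)=(\det V)^{1/2},\qquad\alpha=\tfrac12\int_0^\infty\omega\,dt .$$

Let $\langle\cdot\rangle$ be the average over $t$ with density proportional to $\omega$. Put $\bar V=\langle V\rangle=\operatorname{diag}(\bar v_j)$ and $\langle\phi\rangle_j=\langle\phi\,v_j\rangle/\bar v_j$.

The integrals are controlled by

$$\omega\le(1+t/20)^{-10}\ \text{ if }c\le\tfrac1{20},\qquad\omega\le\Big(1+\frac{\nu t}{2d_0}\Big)^{-d_0/2}\ \text{ if }\operatorname{tail}C\ge\tfrac\nu2 .\tag{3}$$

Both follow from the inequality $\log(1+t\sigma)\ge(\sigma/b)\log(1+tb)$ for $\sigma\le b$. For the second, take $b=\nu/(2d_0)$. Either $\sigma_{d_0}\ge b$ and the first $d_0$ factors suffice, or the inequality applies to all $j>d_0$.

Writing $\|z\|_C^{-2n}$ as a Gamma integral gives

$$\mathbb E\big[\phi(z)\|z\|_C^{-2n}\big]=\alpha\Big\langle\frac{(t/2)^{n-1}}{(n-1)!}\,\mathbb E_{z\sim\mathcal N(0,V)}\phi(z)\Big\rangle .\tag{4}$$

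Hence $\Psi=\alpha C\bar V$, and

$$u=\frac{(\alpha\bar V)^{-1/2}z}{\|z\|_C},\qquad A=\frac{(\alpha\bar V)^{-1/2}}{\|z\|_C}\Big(I-\frac{zz^\top C}{\|z\|_C^2}\Big).\tag{5}$$

Up to its constant factor, $A$ is the transpose of the matrix $A_w$ of Kohler et al. (2019). As there, $Az=0$, and so $\mathcal L(I)=0$.

Under $\mathcal N(0,V)$ we have $\mathbb E[zz^\top(z^\top Xz)]=V\operatorname{tr}(XV)+V(X+X^\top)V$. Combining this with (4), (5) and $tCV=I-V$ yields

$$\Phi(\Sigma)=\bar V^{-1/2}\Big\langle\tfrac14(I+V)\Sigma(I+V)+\tfrac{t^2}8V\operatorname{tr}(C^2V\Sigma)\Big\rangle\bar V^{-1/2},\tag{6}$$

$$\mathcal L(N)=\bar V^{-1/2}\Big\langle\tfrac12(VN-N^\top V)+VN_sV-\tfrac t2V\operatorname{tr}(CVN_s)\Big\rangle\bar V^{-1/2}.\tag{7}$$

Here $N_s$ and $N_a$ denote the symmetric and antisymmetric parts of $N$. Let $\operatorname{osc}$ be the largest minus the smallest eigenvalue, and define

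$$\|N\|_\circ=\operatorname{osc}(N_s)+d^{-3}(\|N_a\|+|\operatorname{tr}N|).$$

This norm is invariant under orthogonal conjugation, and it is equivalent to $\|N\|$ up to a factor $d^{O(1)}$.

### A.2 One-step estimates

In this subsection $O(\cdot)$ depends only on an upper bound for $\int(1+t)^4\omega\,dt$. By (3), this bound is absolute if $c\le1/20$, and it is at most $K$ if $\operatorname{tail}C\ge\nu/2$.

**Lemma 1.** *There are absolute constants $K_0\ge1$ and $0<c_*\le1/(24K_0)$, independent of $d_0$, such that the following holds.*

*(i) We have $\alpha\Psi^{-1}-C^{-1}\approx_{O(c)}2I$ and $1\le\alpha\le e^{O(c)}$.*

*(ii) We have $\|\Psi\|_{\rm op}\le c$, $\operatorname{tail}\Psi\ge\operatorname{tail}C$ and $\operatorname{cond}\Psi-1\le(1-\frac1{O(d)})(\operatorname{cond}C-1)$. If $c\ge2/d_0$ and $\operatorname{tail}C\ge\nu/2$, then $\|\Psi\|_{\rm op}\le(1-1/K)c$. If $c\le c_*$, then $\|\Psi\|_{\rm op}\le c-c^2+3cp$.*

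*(iii) Let $\Sigma\succ0$ have extreme eigenvalues $a\le b$, and put $y=\log(b/a)$. Then $aI\preceq\Phi(\Sigma)\preceq O(b)I$. If $c\le c_*$, then $\Phi(\Sigma)\succeq(1+p/2)aI$ and*
$$\log\operatorname{cond}\Phi(\Sigma)\le y-\tfrac p4\min\{y,1\}+K_0\xi .$$

*(iv) We have $\|\mathcal L(N)\|_\circ\le(1+O(c^2))\|N\|_\circ$. If $c\le c_*$, the factor is at most $1+K_0c^2$.*

*Proof.* From $t-t^2p/2\le\log\det(I+tC)\le t$ we get $0\le\omega-e^{-t/2}\le\omega t^2p/4$. Also $0\le1-v_j\le tc$ and $v_j\ge1/(1+t)$. Comparing with the exponential distribution of mean $2$ gives

$$\bar v_j\approx_{O(c)}1,\qquad\langle t\rangle_j\approx_{O(c)}2,\qquad\langle t^2v_i\rangle_j\approx_{O(c)}8 .\tag{8}$$

Keep $\omega$ and $v_i$ fixed and regard these quantities as functions of $\sigma_j$. They are $O(1)$-Lipschitz, because $|\partial v_j/\partial\sigma_j|\le t$.

(i) Averaging $v_j+t\sigma_jv_j=1$ gives $1/(\sigma_j\bar v_j)=1/\sigma_j+\langle t\rangle_j$. Since $\operatorname{tr}\Psi=1$, we also have $\alpha^{-1}=\sum_j\sigma_j\bar v_j$. Now apply (8).

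(ii) The eigenvalues $\alpha\sigma_j\bar v_j$ of $\Psi$ are ordered like the $\sigma_j$, and the ratios $\alpha\bar v_j$ increase with $j$. Both spectra sum to one, which proves the first two claims. Next,

$$\bar v_j-\bar v_1=(\sigma_1-\sigma_j)\langle tv_1v_j\rangle\ge(\sigma_1-\sigma_j)/O(1).$$

The third claim follows, because $\operatorname{cond}\Psi=(\bar v_1/\bar v_d)\operatorname{cond}C$ and $(\sigma_1-\sigma_d)\operatorname{cond}C\ge(\operatorname{cond}C-1)/d$.

For the fourth claim, use $\sigma_j\le1/d_0$ for $j>d_0$ in

$$\frac c{\|\Psi\|_{\rm op}}=\sum_j\sigma_j\frac{\bar v_j}{\bar v_1}\ge1+\sum_{j>d_0}\sigma_j(\bar v_j-\bar v_1).$$

For small $c$, (8) gives $\bar v_1\le1-c$ and $\alpha^{-1}=1-\sum_j\sigma_j^2\langle tv_j\rangle\ge(1+3p)^{-1}$. This proves the last claim.

(iii) The first term of (6) is a positive linear map. It sends $I$ to the diagonal matrix with entries

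$$\phi_j=1+\langle(1-v_j)^2\rangle/(4\bar v_j)=1+O(c^2),$$

which are also $O(1)$-Lipschitz in $\sigma_j$. The second term is diagonal, with entries $s_j=\frac18\sum_i\sigma_i^2\Sigma_{ii}\langle t^2v_i\rangle_j$.

Put $\phi=\min_j\phi_j\ge1$ and $s=\min_js_j$, so that $e^{-O(c)}pa\le s\le O(pb)$. We have $\phi_j\le\phi+O(\xi)$. Since $p(\sigma_1-\sigma_d)\le\xi$, we also have $s_j\le s+O(\xi b)$. Thus

$$(a\phi+s)I\preceq\Phi(\Sigma)\preceq(1+O(\xi))(b\phi+s)I .$$

For small $c$ the ratio $w=s/(a\phi+s)$ is at least $p/2$, and

$$\frac{b\phi+s}{a\phi+s}=e^y\big(1-w(1-e^{-y})\big).$$

The claims follow from $1-e^{-y}\ge\frac12\min\{y,1\}$.

(iv) Write $N=N_0+\operatorname{tr}(CN_s)I+N_a$. The middle term is annihilated by $\mathcal L$. By (7), $\mathcal L(N_a)$ is antisymmetric. It is obtained by multiplying the $(i,j)$ entry of $N_a$ by $(\bar v_i+\bar v_j)/(2\sqrt{\bar v_i\bar v_j})=1+O(c^2)$.

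The spectrum of $N_0$ lies in an interval of length $o=\operatorname{osc}(N_s)$ that contains zero. Consider the three terms of (7) for $N_0$.

- The first term is antisymmetric.
- The second is a positive map that sends $I$ to a matrix $\preceq I$. It therefore keeps the spectrum inside the interval.
- Since $\operatorname{tr}(CN_0)=0$, the third is diagonal with entries $\frac12\sum_i\sigma_i^2(N_0)_{ii}\langle t^2v_i\rangle_j$. By (8), these vary with $j$ by $O(cp\,o)=O(c^2o)$.

So the symmetric part of $\mathcal L(N_0)$ has oscillation at most $(1+O(c^2))o$. Finally $\|\mathcal L(N_0)\|_{\rm op}=O(o)$, so its trace and antisymmetric part contribute $O(d^{-2}o)=O(c^2o)$ to the norm. ∎

## B THE NETWORK AT INITIALIZATION

### B.1 Conventions and coordinates

Put $M=m^{1/q}$, so that $M\ge KdkLR/(\epsilon\delta)$ with $K$ as large as needed. Put $\mu=m^{-1/2}$ and $\zeta=m^{-1/3}$.

We write $a\lesssim b$ if $a\le M^{O(1)}b$ with an absolute exponent that does not depend on $q$ or $d_0$. Only finitely many such exponents occur. We fix $q$ so large that every quantity below that is $\lesssim m^{-1/20}$ is at most $M^{-10}$. We then fix an integer $d_0\ge\max\{4/c_*,\,q+20\}$.

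Every unit computes $h^\top S^{-1/2}x$ for some $h\in\mathbb R^d$, and BN replaces $h$ by $h/\|h\|$. Let $C_1=S/\operatorname{tr}S$. Let $C_{\ell+1}$ be the average of $hh^\top/\|h\|^2$ over the units of layer $\ell$ at initialization. These matrices have trace one and are almost surely positive definite. We keep them fixed when $\theta$ varies. With

$$\psi_\ell(z)=C_{\ell+1}^{-1/2}C_\ell^{1/2}z/\|z\|_{C_\ell}$$

applied to each row, the network is exactly

$$Z_1(\theta)=W_1,\qquad U_\ell(\theta)=\mu\operatorname{diag}(g_\ell)\,\psi_\ell(Z_\ell(\theta)),\qquad Z_{\ell+1}(\theta)=W_{\ell+1}U_\ell(\theta),$$
$$\tilde W(\theta)^\top=Z_{L+1}(\theta)\,C_{L+1}^{1/2}S^{-1/2}.\tag{9}$$

Symbols without an argument refer to $\theta_0$. Each $U_\ell$ then has orthonormal columns, and we set $U_0=I_d$.

We use Gaussian conditioning, in the manner of Bolthausen (2014) and Yang (2020). Draw independent standard Gaussian matrices $Z_\ell$ and $\Gamma_\ell$, compute the $C_\ell$ and $U_\ell$ from the $Z_\ell$, and set

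$$W_\ell=Z_\ell U_{\ell-1}^\top+\Gamma_\ell(I-U_{\ell-1}U_{\ell-1}^\top).\tag{10}$$

Given the earlier layers, $W_\ell$ is standard Gaussian. So this is our initialization, and the forward pass is independent of all $\Gamma_\ell$. By (9), $\mathbb E\|\tilde W_0\|_S^2=k$.

For the rows $z_n$ of $Z_\ell$, let $u_n=\psi_\ell(z_n)$ and $A_n=\mathrm D\psi_\ell(z_n)$. Define

$$\Phi_\ell(\Sigma)=\frac1m\sum_nA_n\Sigma A_n^\top,\qquad\mathcal L_\ell(N)=\frac1m\sum_nu_nz_n^\top NA_n^\top .$$

We write $c_\ell,p_\ell,\xi_\ell,\alpha_\ell$ for the quantities of Appendix A at $C=C_\ell$. In particular $c_1=1/r$.

### B.2 The forward pass

**Lemma 2.** *With probability at least $1-\delta/2$, all rows of $Z_1,\dots,Z_{L+1}$ have norm at most $M$, and the following holds for all $\ell\le L$. Here $\Psi,\Phi,\mathcal L$ are taken at $C_\ell$.*

*(a) We have $\operatorname{tail}C_\ell\ge\nu/2$ and $C_{\ell+1}\approx_\zeta\Psi$.*

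*(b) For some orthogonal matrix $O_\ell$, the maps $\Phi_\ell-O_\ell\Phi(\cdot)O_\ell^\top$ and $\mathcal L_\ell-O_\ell\mathcal L(\cdot)O_\ell^\top$ have norm $\lesssim\mu$.*

*(c) Within distance $1/(2M)$ of each row of $Z_\ell$, the map $\psi_\ell$ and its first two derivatives are $\lesssim1$.*

*Proof.* We argue by induction on $\ell$, conditioning on the earlier layers. Lemma 1(ii) gives $\operatorname{tail}C_\ell\ge e^{-L\zeta}\nu\ge\nu/2$.

By (5), $\|u\|\le K\|z\|/\|z\|_C$ and $\|A\|_{\rm op}\le K\|z\|/\|z\|_C^2$. By (3) and (4), $\mathbb E\|z\|_C^{-16}\le K$. Hence all entries of $u\otimes u$, $A\otimes A$ and $u\otimes z\otimes A$ have variance $\lesssim1$. By Chebyshev's inequality, their empirical means are all within $M^{O(1)}\mu$ of their expectations, except with probability $\delta/(8L)$. Since $\mathbb Euu^\top=I$, this gives (a).

We have $\psi_\ell=O'u$ with $O'=C_{\ell+1}^{-1/2}\Psi^{1/2}$. The matrix $O'^\top O'$ is the inverse of the empirical mean of $uu^\top$. So $O'$ is within $M^{O(1)}\mu$ of an orthogonal matrix, which gives (b).

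Finally, Markov's inequality and (3) give

$$\Pr(\|z\|_C\le1/M)\le e^{1/2}\omega(M^2)\le KM^{-d_0}\le K/(mM^{20}).$$

Also $\Pr(\|z\|>M)\le e^{-(M-\sqrt d)^2/2}$. A union bound over the rows, together with (5), proves the remaining claims. ∎

From now on we condition on the $Z_\ell$ and assume the event of Lemma 2. For $1\le j\le\ell\le L+1$ define

$$\Sigma_{j,\ell}=\Phi_{\ell-1}\circ\dots\circ\Phi_j(I),\qquad\rho_\ell=\lambda_{\min}(\Sigma_{1,\ell}),\qquad\Theta_\ell=\Sigma_{1,\ell}+2\sum_{j=2}^\ell\Sigma_{j,\ell},$$

where $\Sigma_{\ell,\ell}=I$. Put $\rho=\rho_{L+1}$ and $\Theta=\Theta_{L+1}$. The numbers $\rho_\ell$ measure the explosion. They may be exponentially larger than $m$.

**Lemma 3** (The explosion is isotropic).

*(a) We have $\log\operatorname{cond}\Sigma_{j,\ell}\le K/r$ and $\Sigma_{j,\ell}\approx_K(\rho_\ell/\rho_j)I$. Moreover $\rho_{\ell+1}\le K\rho_\ell$ and*
$$\rho_\ell/\rho_j\ge K^{-1}\exp\Big(\tfrac14\sum_{i=j}^{\ell-1}p_i\Big).$$

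*(b) We have $\|\mathcal L_{\ell-1}\cdots\mathcal L_j\|_{\rm op}\lesssim\sqrt{\rho_\ell/\rho_j}$.*

*(c) If $L\ge Kd\log(\kappa/\epsilon)$, then $C_{L+1}$ and $\Theta$ have condition number at most $e^{\epsilon/2}$.*

*(d) There are $a,\lambda>0$ with $C_{L+1}\approx_{K/r}aS(S+\lambda I)^{-1}$ and $\frac12\log\det(I+S/\lambda)\approx_{K/r}L$.*

*Proof.* Call a layer *early* if it precedes the first $\ell$ with $c_\ell\le c_*/2$, and *late* otherwise. By Lemma 1(ii), $c_\ell$ shrinks by a factor $1-1/K$ in each early layer. There are thus at most $K$ early layers, and none if $1/r\le c_*/2$. In either case there are at most $K/r$.

All layers have $c_\ell\le2/r$. Late layers have $c_\ell\le\bar c:=\min\{c_*,2/r\}$ and

$$c_\ell^2\le c_\ell-c_{\ell+1}+3\bar c\,p_\ell+2\zeta .\tag{11}$$

(a) Fix $j$ and let $y_\ell=\log\operatorname{cond}\Sigma_{j,\ell}$. As long as $e^{y_\ell}\le M$, the error in Lemma 2(b) changes the eigenvalues of $\Sigma_{j,\ell+1}$ by a factor of at most $e^\zeta$. The bound we now prove maintains this condition. An early layer increases $y_\ell$ by at most $K$. In a late layer,

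$$y_{\ell+1}\le y_\ell-\tfrac{p_\ell}4\min\{y_\ell,1\}+K_0\xi_\ell+2\zeta .\tag{12}$$

By (11), the potential $Y_\ell=y_\ell+K_0c_\ell$ then satisfies

$$Y_{\ell+1}\le Y_\ell+p_\ell\big(4K_0\bar c-\tfrac14\min\{Y_\ell,1\}\big)+K\zeta .$$

Since $16K_0\bar c\le1$, the bracket is nonpositive whenever $Y_\ell\ge16K_0\bar c$. Hence $Y_{\ell+1}\le\max\{Y_\ell,20K_0\bar c\}+K\zeta$. It follows that $y_\ell\le K/r$ for all $\ell$.

In particular $\Sigma_{1,j}\approx_K\rho_jI$. Applying the positive linear map $\Phi_{\ell-1}\circ\dots\circ\Phi_j$ gives $\Sigma_{1,\ell}\approx_K\rho_j\Sigma_{j,\ell}$, which is the second claim. The bounds on $\rho_\ell$ follow from Lemma 1(iii) and $1+p/2\ge e^{p/4}$.

(b) By Lemmas 1(iv) and 2(b), the product has norm at most $K\exp(K_0\sum c_i^2)$ with respect to $\|\cdot\|_\circ$, where the sum runs over the late layers involved. By (11) and $24K_0\bar c\le1$, the exponent is at most $1+\frac18\sum p_i$. Now use (a).

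(c) Put $\epsilon'=\epsilon/(40K_0)$. Lemmas 1(ii) and 2(a) give, for $\ell\ge L/2$,

$$\operatorname{cond}C_\ell-1\le2\kappa e^{-(\ell-1)/(Kd)}+6L\zeta\le\epsilon' .$$

These layers are late and have $\xi_\ell\le\epsilon'/d$. So (12) becomes

$$y_{\ell+1}\le y_\ell-\frac{\min\{y_\ell,1\}}{4d}+\frac{2K_0\epsilon'}d .$$

While $y_\ell\ge16K_0\epsilon'$, it decreases by at least $\min\{y_\ell,1\}/(8d)$ per layer. Once it is below this level, it stays below $18K_0\epsilon'$. For $j\le L/2$ it enters the second half of the network with value at most $K$, and for larger $j$ it starts at zero. So $y_{L+1}\le\epsilon/2$ for every $j$. The same bound then holds for the sum $\Theta$.

(d) Let $a_1=1$, $a_{\ell+1}=\alpha_\ell a_\ell$ and $\tau_\ell=2\sum_{i<\ell}a_i$. By Lemmas 1(i) and 2(a),

$$a_{\ell+1}C_{\ell+1}^{-1}\approx_\zeta a_\ell C_\ell^{-1}+a_\ell H_\ell,\qquad H_\ell\approx_{K/r}2I .$$

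Only the errors $\zeta$ accumulate, so $a_\ell C_\ell^{-1}\approx_{K/r}C_1^{-1}+\tau_\ell I$.

Let $h(\tau)=\frac12\log\det(I+\tau C_1)$. Inverting and taking traces gives $2a_\ell h'(\tau_\ell)\approx_{K/r}1$. By concavity, $h(\tau_{\ell+1})-h(\tau_\ell)$ lies between $2a_\ell h'(\tau_{\ell+1})$ and $2a_\ell h'(\tau_\ell)$. Since $\alpha_\ell\approx_{K/r}1$, this increment is $\approx_{K/r}1$. Sum over $\ell$ and put $\lambda=\operatorname{tr}S/\tau_{L+1}$. ∎

### B.3 The backward pass

Let $\mathcal A_\ell$ apply $A_n$ to the $n$-th row of a matrix. Let $\mathcal U_\ell$ map a matrix with rows $b_n$ to the vector $(u_n^\top b_n)_n$. Both maps have norm $\lesssim1$.

The derivative of $Z_{\ell+1}$ with respect to $Z_\ell$ is $\mathcal T_\ell=\mu W_{\ell+1}\mathcal A_\ell$. Put $\mathcal T_{j,\ell}=\mathcal T_{\ell-1}\cdots\mathcal T_j$, $J_\ell=\mathrm DZ_\ell(\theta_0)$ and $J=J_{L+1}$. Write $|D|_\Sigma=\|D\Sigma^{1/2}\|$, and let $\|D\|_{\rm row}$ be the largest norm of a row of $D$.

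Backpropagation from a matrix $D_\ell$ of the same shape as $Z_\ell$ computes

$$B_j=\mu W_{j+1}^\top D_{j+1},\qquad D_j=\mathcal A_j^*B_j\qquad(j<\ell).$$

The blocks of $J_\ell^*D_\ell$ are $D_jU_{j-1}^\top$ for $W_j$, and $\mathcal U_jB_j$ for $g_j$. Hence

$$\|J_\ell^*D_\ell\|^2=\sum_{j\le\ell}\|D_j\|^2+\sum_{j<\ell}\|\mathcal U_jB_j\|^2 .\tag{13}$$

The $d\times d$ matrices $N_j=\mu Z_j^\top D_j$ measure the correlation with the forward pass. Note that $\|N_j\|\le M\|D_j\|$.

**Lemma 4.** *There is an absolute constant $b$ such that the following holds for $1\le s\le m/M^b$. Let $D_\ell$ be independent of $\Gamma_1,\dots,\Gamma_\ell$, and put*
$$\chi=\sqrt{\rho_\ell}\,\big(\|N_\ell\|+\mu\sqrt s\,\|D_\ell\|\big).$$
*With probability at least $1-m^2e^{-s}$, for all $j<\ell$, each of the quantities*
$$\|N_j\|,\qquad\big|\,\|D_j\|-|D_\ell|_{\Sigma_{j,\ell}}\big|,\qquad\big|\,\|\mathcal U_jB_j\|-\|D_{j+1}\|\,\big|,\qquad\|B_j\|_{\rm row}$$
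*is $\lesssim\chi/\sqrt{\rho_j}$.*

*Proof.* By (10),

$$B_i=Y_i+U_i(N_{i+1}-U_i^\top Y_i),\qquad Y_i=\mu\Gamma_{i+1}^\top D_{i+1}.\tag{14}$$

Given $D_{i+1}$, the rows of $Y_i$ are independent with law $\mathcal N(0,D_{i+1}^\top D_{i+1}/m)$. Put $e_i=\mu\sqrt s\,\|D_{i+1}\|$. For a fixed linear map $\mathcal H$, Gaussian concentration shows that $\|\mathcal HY_i\|$ is within $3\|\mathcal H\|_{\rm op}\,e_i$ of its root mean square, except with probability $2e^{-s}$.

The root mean squares we need are the following.

- For $|\mathcal A_i^*Y_i|_\Sigma$, it equals $|D_{i+1}|_{\Phi_i(\Sigma)}$.
- For $\|\mathcal U_iY_i\|$, it equals $\|D_{i+1}\|$, because $\frac1m\sum_nu_nu_n^\top=I$.
- If $\mathcal H$ has rank at most $d^2$, it is at most $d\,\|\mathcal H\|_{\rm op}\,e_i$.

By a union bound, with the stated probability we have for all $j\le i<\ell$

$$\big|\,|\mathcal A_i^*Y_i|_{\Sigma_{j,i}}-|D_{i+1}|_{\Sigma_{j,i+1}}\big|\lesssim\sqrt{\rho_i/\rho_j}\;e_i,\tag{15}$$

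$$\big|\,\|\mathcal U_iY_i\|-\|D_{i+1}\|\,\big|+\|Y_i\|_{\rm row}+\|U_i^\top Y_i\|+\|\mu Z_i^\top\mathcal A_i^*Y_i\|\lesssim e_i .\tag{16}$$

Let $H=\max_{j\le\ell}\sqrt{\rho_j}\|D_j\|$ and $\chi'=\sqrt{\rho_\ell}\|N_\ell\|+\mu\sqrt s\,H$. The adjoint of $\mathcal L_i$ is $\mathcal L_i^*(N)=\mu Z_i^\top\mathcal A_i^*(U_iN)$. So (14) and (16) give $\|N_i-\mathcal L_i^*N_{i+1}\|\lesssim e_i$. Unrolling this recursion with Lemma 3(b) yields

$$\sqrt{\rho_j}\,\|N_j\|\lesssim\chi'\qquad(j\le\ell).$$

Inserting this into (14) and using (15), we obtain

$$\big|\,|D_i|_{\Sigma_{j,i}}-|D_{i+1}|_{\Sigma_{j,i+1}}\big|\lesssim\sqrt{\rho_i/\rho_j}\,(e_i+\|N_{i+1}\|)\lesssim\chi'/\sqrt{\rho_j}.$$

Summing over $i$ bounds the second quantity of the lemma, with $\chi'$ in place of $\chi$. The last two are bounded in the same way by (14) and (16).

In particular, $H\le K\sqrt{\rho_\ell}\|D_\ell\|+M^{O(1)}\chi'$. If $b$ is large enough, the term $M^{O(1)}\mu\sqrt s\,H$ is at most $H/2$. Hence $H\lesssim\sqrt{\rho_\ell}\|D_\ell\|$, and $\chi'\lesssim\chi$. ∎

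**Lemma 5** (The Jacobian at initialization). *With probability at least $1-\delta/2$, we have $\|W_\ell\|_{\rm op}\lesssim\sqrt m$ for all $\ell$, and the following holds for all $D\in\mathbb R^{k\times d}$ with $\|D\|\le1$.*

*(a) $\|\mathcal T_{j,\ell}\|_{\rm op}\lesssim\sqrt{\rho_\ell/\rho_j}$ and $\|J_\ell\|_{\rm op}\lesssim\sqrt{\rho_\ell}$.*

*(b) $\|JJ^*D-D\Theta\|\lesssim\mu\rho$.*

*(c) Backpropagation from $D_{L+1}=D$ satisfies $\|B_\ell\|_{\rm row}\lesssim\mu\sqrt{\rho/\rho_\ell}$.*

*(d) $\|J_\ell J^*D\|_{\rm row}\lesssim\mu\sqrt{\rho\rho_\ell}$ for $\ell\le L$.*

*Proof.* The bound on $W_\ell$ follows from (10), since $\|\Gamma_\ell\|_{\rm op}\le3\sqrt m$ except with probability $e^{-m/2}$.

(a) Take $s=\lfloor m/M^b\rfloor$. Split the coordinates of $Z_\ell$ into $M^{O(1)}$ blocks of size at most $s/4$. The unit sphere of each block has a $\frac12$-net with at most $5^{s/4}\le e^{s/2}$ points. Apply Lemma 4 to all net points. It shows that the restriction of $\mathcal T_{j,\ell}^*$ to each block has norm $\lesssim\sqrt{\rho_\ell/\rho_j}$. Summing over the blocks gives the first bound, and (13) gives the second.

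For the remaining claims we apply Lemma 4 with $s=M$ to $m^{O(1)}$ starting matrices. The total failure probability, including that in (a), is at most $m^{O(1)}e^{-M}\le\delta/2$. By linearity it suffices to treat standard basis matrices $D$. These have $\|N_{L+1}\|\lesssim\mu$, so (c) follows at once.

Call $D_\ell$ *admissible* if it is independent of $\Gamma_1,\dots,\Gamma_\ell$ and satisfies $\|D_\ell\|\lesssim1$ and $\|N_\ell\|\lesssim\mu$. By Lemma 4 and (13), the squared norm $\|J_\ell^*D_\ell\|^2$ is then within $M^{O(1)}\mu\rho_\ell$ of $|D_\ell|^2_{\Theta_\ell}$. Applying this to $X+X'$ and $X-X'$, for an admissible pair $X,X'$, gives

$$\big|\langle J_\ell^*X,J_\ell^*X'\rangle-\operatorname{tr}(X\Theta_\ell X'^\top)\big|\lesssim\mu\rho_\ell .\tag{17}$$

Standard basis matrices are admissible, so (17) with $\ell=L+1$ proves (b).

For (d), let $X$ be a standard basis matrix of layer $\ell$, and let $X'=\sqrt{\rho_\ell/\rho}\;\mathcal T_{\ell,L+1}^*D$. This matrix depends only on $\Gamma_{\ell+1},\dots,\Gamma_{L+1}$. By Lemma 4 applied to $D$, it is admissible and has $\|X'\|_{\rm row}\lesssim\mu$. The trace in (17) is then $\lesssim\mu\rho_\ell$ as well. On the parameters that enter $Z_\ell$ we have $J=\mathcal T_{\ell,L+1}J_\ell$. Therefore

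$$|\langle X,J_\ell J^*D\rangle|=\sqrt{\rho/\rho_\ell}\;|\langle J_\ell^*X,J_\ell^*X'\rangle|\lesssim\mu\sqrt{\rho\rho_\ell}.\qquad∎$$

## C TRAINING ANALYSIS

We now work on the events of Lemmas 2 and 5. Everything that follows is deterministic.

### C.1 Stability of the Jacobian

Define the convex tube

$$\mathcal S=\big\{\theta_0+\rho^{-1}J^*D+\rho^{-1/2}e\ :\ \|D\|\le M,\ \|e\|\le m^{-1/4}\big\}.$$

**Lemma 6.** *The network is smooth on $\mathcal S$, and $J(\theta)=\mathrm DZ_{L+1}(\theta)$ satisfies $\|J(\theta)-J\|_{\rm op}\lesssim\mu\sqrt\rho$ there.*

*Proof.* Let $\Delta=\theta-\theta_0$, with blocks $\Delta W_\ell$ and $\Delta g_\ell$. Primes denote quantities at $\theta$. Put $w_\ell=\sqrt{\rho_\ell/\rho}$, so that $\rho^{-1/2}\le Kw_\ell$ and $w_\ell\le K$. For $\ell\le L$, Lemma 5 gives

$$\|\Delta\|\lesssim\rho^{-1/2},\qquad\|\Delta g_\ell\|_\infty\lesssim m^{-1/4},\qquad\|J_\ell\Delta\|\lesssim w_\ell,\qquad\|J_\ell\Delta\|_{\rm row}\lesssim m^{-1/4}w_\ell .$$

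*Forward pass.* Write $Z'_\ell-Z_\ell=J_\ell\Delta+F_\ell$, so that $F_1=0$. We prove by induction that $\|F_\ell\|\le m^{-1/5}w_\ell$.

Assume this for all $j\le\ell$. Then $\|Z_j'-Z_j\|\lesssim w_j$, and every row moves by $\lesssim m^{-1/5}$, so Lemma 2(c) applies. By Taylor's theorem, $F_{j+1}=\mathcal T_jF_j+\Xi_j$ with

$$\|\Xi_j\|\lesssim\Big(\sum_n\|z_n'-z_n\|^4\Big)^{1/2}+\|\Delta g_j\|_\infty\|Z_j'-Z_j\|+\mu\|\Delta\|\big(\|Z_j'-Z_j\|+\|\Delta\|\big).$$

The first term is at most $2\|J_j\Delta\|_{\rm row}\|J_j\Delta\|+2\|F_j\|^2$. Hence $\|\Xi_j\|\lesssim m^{-1/4}w_j$, and

$$\|F_{\ell+1}\|\le\sum_{j\le\ell}\|\mathcal T_{j+1,\ell+1}\|_{\rm op}\|\Xi_j\|\lesssim m^{-1/4}w_{\ell+1}.$$

The hidden exponent does not depend on $\ell$, so the induction closes.

*Backward pass.* The blocks of $\mathcal A'_\ell$ are $A_n'=g_{\ell,n}\mathrm D\psi_\ell(z_n')$. They satisfy

$$\|A'_n-A_n\|\lesssim\|z_n'-z_n\|+|\Delta g_{\ell,n}|.$$

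Thus $\|\mathcal T'_\ell-\mathcal T_\ell\|_{\rm op}\lesssim m^{-1/5}$. We use the identity

$$\mathcal T'_{j,\ell}-\mathcal T_{j,\ell}=\sum_{i=j}^{\ell-1}\mathcal T_{i+1,\ell}\,(\mathcal T'_i-\mathcal T_i)\,\mathcal T'_{j,i}.\tag{18}$$

It shows that $H=\max_{j\le\ell}\sqrt{\rho_j/\rho_\ell}\,\|\mathcal T'_{j,\ell}\|_{\rm op}$ satisfies $H\lesssim1+m^{-1/5}H$. Hence $H\lesssim1$.

Now backpropagate a matrix $D_{L+1}$ of norm one. We have

$$(\mathcal T_i'-\mathcal T_i)^*D_{i+1}=(\mathcal A_i'-\mathcal A_i)^*B_i+\mu\,\mathcal A_i'^*\,\Delta W_{i+1}^\top D_{i+1}.$$

By Lemma 5(a,c), the norm of this matrix is

$$\lesssim\|B_i\|_{\rm row}\big(\|Z_i'-Z_i\|+\|\Delta\|\big)+\mu\|\Delta\|\|D_{i+1}\|\lesssim\mu\sqrt{\rho/\rho_i}.$$

The adjoint of (18) then gives $\|D_j'-D_j\|\lesssim\mu\sqrt\rho$. Consequently $\|B_j'-B_j\|\lesssim\mu\sqrt\rho$ as well.

Since $\|U'_j-U_j\|\lesssim\mu$, each weight block $D_jU_{j-1}^\top$ of the gradient changes by $\lesssim\mu\sqrt\rho$. Each scale block changes by $\lesssim\|B'_j-B_j\|+\|B_j\|_{\rm row}\|Z'_j-Z_j\|\lesssim\mu\sqrt\rho$. Summing over the blocks completes the proof. ∎

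### C.2 Proof of Theorem 1

Put

$$C=C_{L+1},\qquad Q=C^{1/2}S^{-1/2},\qquad\bar\Lambda=\|C^{1/2}\Theta C^{1/2}\|_{\rm op},\qquad P=Q^\top\Theta Q/\bar\Lambda .$$

Then $\hat P:=S^{1/2}PS^{1/2}=C^{1/2}\Theta C^{1/2}/\bar\Lambda\preceq I$. By Lemma 3(a), $\rho I\preceq\Theta\preceq KL\rho I$, and so $\rho/d\le\bar\Lambda\le KL\rho$. By (9) and Lemma 5(b), $|\Lambda/\bar\Lambda-1|\lesssim\mu$.

(a) Put $D^{(t)}=G_t^\top Q^\top$. Then (1) reads

$$\theta_{t+1}=\theta_t-\Lambda^{-1}J(\theta_t)^*D^{(t)},$$

and $|D^{(t)}|_\Theta^2=\bar\Lambda\|G_t\|_P^2$. Together with Lemma 5(b), this identity proves the last claim of (a). It also gives $\|D^{(t)}\|\le\sqrt{KL}\,\|G_t\|_P$.

Suppose that $\theta_0,\dots,\theta_t\in\mathcal S$ and $\sum_{s\le t}\|G_s\|_P\le R$. Then $\theta_{t+1}=\theta_0+\rho^{-1}J^*D+\rho^{-1/2}e$, where

$$D=-\frac\rho\Lambda\sum_{s\le t}D^{(s)},\qquad e=-\frac{\sqrt\rho}\Lambda\sum_{s\le t}(J(\theta_s)-J)^*D^{(s)} .$$

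Here $\|D\|\le2d\sqrt{KL}\,R\le M$. By Lemma 6, $\|e\|\lesssim\mu$, so $\|e\|\le m^{-1/4}$. Thus $\theta_{t+1}\in\mathcal S$.

Let $\bar J$ be the average of $J(\theta)$ over the segment from $\theta_t$ to $\theta_{t+1}$, which lies in $\mathcal S$. By Lemmas 5(a,b) and 6,

$$Z_{L+1}(\theta_{t+1})-Z_{L+1}(\theta_t)=-\Lambda^{-1}\bar JJ(\theta_t)^*D^{(t)}=-\bar\Lambda^{-1}(D^{(t)}+D')\,\Theta$$

for some $D'$ with $\|D'\|\lesssim\mu\|D^{(t)}\|$. Define $E_t$ by $D'=E_t^\top Q^\top$, and multiply on the right by $Q$. This gives the claimed update, with $\|E_t\|_P\lesssim\mu\|G_t\|_P$.

(b), (c) We have $\hat P\approx_{\log\operatorname{cond}\Theta}C/\|C\|_{\rm op}$. Apply Lemma 3(c) for (b), and Lemma 3(a,d) for (c).

(d) The derivative with respect to $W_{L+1}$ has squared norm $\|U_LC^{1/2}\|^2_{\rm op}=\|C\|_{\rm op}$. This lies between $1/d$ and $\bar\Lambda/\rho$. By Lemma 3(a) and $p_i\ge1/d$, we have $\rho\ge e^{L/(4d)}/K$. ∎

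## D CONVERGENCE PROOFS

We apply Theorem 1 with failure probability $\delta/2$ and an accuracy $\epsilon'$ specified in each proof. For Theorems 2 and 3 we also use that $\|\tilde w_0\|_S^2\le2/\delta$ with probability at least $1-\delta/2$. The budget condition is verified by induction, together with the claimed bound.

Since $PSP\preceq P$, we have $\|PE\|_S\le\|E\|_P$. If $\nabla^2f\preceq S$ and $G_t=\nabla f(\tilde w_t)$, then Theorem 1(a) gives

$$f(\tilde w_{t+1})-f(\tilde w_t)\le-\langle G_t,G_t+E_t\rangle_P+\tfrac12\|G_t+E_t\|_P^2\le-\tfrac{1-\epsilon'^2}2\|G_t\|_P^2 .\tag{19}$$

### D.1 Proof of Theorem 2

Let $e_t=S^{1/2}(\tilde w_t-w^*)$, so that $\|e_0\|\le R_0:=1+\sqrt{2/\delta}$. We have $\|G_t\|_P\le\gamma\|e_t\|$ and

$$\|e_{t+1}-(I-\gamma\hat P)e_t\|\le\epsilon'\gamma\|e_t\| .\tag{20}$$

(i) Take $\epsilon'=\epsilon/3$ and $R=6R_0$. By Theorem 1(b), $\|I-\hat P\|_{\rm op}\le\epsilon'$. So each step contracts by $|1-\gamma|+\epsilon\le\frac34$, and the budget is never exceeded.

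(ii) Take $R=TR_0$ and $\epsilon'=1/(4R)$. Theorem 1(c) gives $\hat P\succeq I/(K\kappa_L)$, so (19) proves the contraction.

For the converse, let $v$ be a unit eigenvector of $S$ for $\lambda_d$, and consider the targets $w^*=\pm v/\sqrt{\lambda_d}$. Their initial errors differ by $2v$. By (20), each run stays within $\frac14$ of $(I-\hat P)^te_0$. By Theorem 1(c),

$$\|(I-\hat P)^tv\|\ge v^\top(I-\hat P)^tv\ge1-t\,v^\top\hat Pv\ge1-Kt/\kappa_L .$$

So one of the two runs has error at least $\frac34-Kt/\kappa_L$ at time $t$. Since the errors decrease, the same bound holds for that run at all earlier times. ∎

### D.2 Proof of Proposition 1

We use Theorem 1 of Shamir (2026), a version of the bound of Dereziński et al. (2026). It states the following, for all sufficiently large $\kappa'$ and sufficiently small $\epsilon$. Suppose a randomized algorithm is given $b$ and can multiply vectors by $A$ and $A^\top$. If it achieves $\|Aw-b\|\le\epsilon\|b\|$ with probability $\frac23$ for all $b$ and all square $A$ of condition number at most $\kappa'$, then it needs $\Omega(\kappa'\log(1/\epsilon))$ products.

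Take $\kappa'=\sqrt\kappa$ and normalize $\|b\|=1$. Let $\hat A$ be block diagonal with $2d_0$ copies of $A$, let $d$ be its dimension, and let $\hat b=(b,0,\dots,0)$. Draw $(x,y)$ uniformly from the pairs $\pm\sqrt d\,(\hat a_i,\hat b_i)$, where the $\hat a_i$ are the rows of $\hat A$.

Then $S=\hat A^\top\hat A$ has condition number at most $\kappa$ and satisfies Assumption 1 with $\nu=\frac12$. Moreover $\mathbb Ey^2=1$ and

$$2f_{\rm OLS}(w)=\|\hat Aw-\hat b\|^2=\|w-w^*\|_S^2 .$$

One query costs at most $4d_0$ products. The first block of an $\epsilon$-accurate solution solves the original system to accuracy $\epsilon$. ∎

### D.3 Proof of Theorem 3

Write $f=f_{\rm LH}$. Assumption 2 gives $\nabla^2f\preceq S$, and hence $\|\nabla f\|^2_{S^{-1}}\le2(f-f^*)$. It also gives $|\varphi'(0)|\le\sqrt2$, so $\varphi(s)\le2+s^2$ and $f(\tilde w_0)\le3/\delta$.

With $\epsilon'=\frac14$, inequality (19) and Theorem 1(b) yield

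$$f(\tilde w_{t+1})\le f(\tilde w_t)-\tfrac13\|\nabla f(\tilde w_t)\|_{S^{-1}}^2 .$$

For (i), take $R=T\sqrt{6/\delta}$ and sum over $t$. For (ii), this inequality gives the claimed contraction. Then $\|G_t\|_P\le(1-\beta/3)^{t/2}\sqrt{6/\delta}$, so the budget $R=(6/\beta)\sqrt{6/\delta}$ is never exceeded.

For the logistic loss, $\varphi(s)\ge s_+$. By (2), the set $\{f\le3/\delta\}$ therefore lies in the ball $\|w\|_S\le b:=3a/\delta$. Put $s=2b\sqrt a$. For $w$ in this ball and $\|v\|_S=1$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E\big[(x^\top v)^2\,\mathbf 1\{|x^\top w|>s\}\big]\le\sqrt a\,b/s=\tfrac12 .$$

Hence $\nabla^2f\succeq\frac12\varphi''(s)S$ on the ball, which contains the minimizer. The hypothesis of (ii) follows with $\beta=\varphi''(s)$. ∎

### D.4 Proof of Theorem 4

Set $X_0=Z_{L+1}^\top/\sqrt d$, which has the required distribution. With probability at least $1-\delta/2$ we have $\|X_0\|\le\sqrt{2k/\delta}$. Take

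$$R=\max\{1,\tau\},\qquad\epsilon'=\frac{\epsilon\,e^{-\tau}}{2+\sqrt{2k/\delta}} .$$

Let $\Delta_t$ be the distance in the theorem. By (9) and Lemma 3(c), $\Delta_0\le\epsilon'\|X_0\|$.

As long as $\Delta_t\le1$, we have $\|G_t\|_P\le\gamma\beta$. By Theorem 1(a,b), the update of $(S^{1/2}\tilde W_t,\vartheta_t)$ then differs from a GD step on $F$ by at most $2\epsilon'\gamma\beta$. Therefore

$$\Delta_{t+1}+2\epsilon'\le(1+\gamma\beta)(\Delta_t+2\epsilon').$$

By induction, $\Delta_t\le e^\tau(\Delta_0+2\epsilon')\le\epsilon$ for all $t\le T$. ∎
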